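# Convergence and Nearly Tight Switching Bounds for Coevolving Actions and Opinions of Anti-Coordinating Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-response dynamics in which agents on a two-layer network revise a binary action together with a continuous opinion. The agents are homogeneous and revise one at a time, both layers are undirected, and anti-coordinating agents do not respond to their own action. Liang, Ye, Zino, and Xia state that every trajectory of an anti-coordinating population converges if the waiting times between activations are bounded. We show that this can fail for three agents, and we prove that, for each such activation sequence, it holds for almost all initial opinions. For almost all payoff parameters, it holds for every initial state, provided that each agent revises infinitely often. Under uniformly random activation, convergence is almost sure from every initial state. For fixed payoff parameters, the expected number of action switches is then $O(nd^2)$, where $n$ is the number of agents and $d$ is the maximum degree of the opinion layer. This bound is independent of the edge weights, although anti-coordination without opinions can require exponentially many switches. When neither action has an advantage, we construct anti-coordinating networks with $\Omega(nd^2/\log d)$ expected switches for all large $d$ and all $n\ge5d$.

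## 1 Introduction

Opinion formation and collective decision-making have long been modeled separately, the former by repeated averaging [1], [2] and the latter by games on networks [3], [4]. In practice, people discuss the options among which they choose, and they prefer to act in line with their views. Coevolutionary models capture this by giving each agent an action and an opinion, which interact through a two-layer network [5], [6]. Recent work has used these models to study control by committed minorities [7] and cooperation in social dilemmas [8].

For actions alone, the basic questions about convergence are settled. Populations of coordinating agents, and populations of anti-coordinating agents, reach an equilibrium under asynchronous best responses on undirected networks [9]. On unweighted networks, polynomial bounds on the convergence time are available [10]. With general weights, anti-coordination is local search for a maximum cut. Finding an equilibrium is then PLS-complete, and there are initial states from which every order of revision produces exponentially many switches [11]–[13].

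Less is known when opinions are present. Dehghani Aghbolagh *et al.* [6] proved convergence for homogeneous coordinating agents on undirected networks in which every agent puts a positive weight on their own action. In their argument, each switch raises a potential by at least a fixed multiple of the smallest such weight. Liang *et al.* [14] introduced anti-coordinating agents and stated the corresponding convergence result [14, Theorem 4], referring to the argument of [6]. For anti-coordinating agents, however, self-weights enter the potential with the opposite sign, and the gain from a switch can be arbitrarily small. Both papers assume bounded waiting times between activations, which excludes independent random activation. We know of no previous bound on the number of switches in the anti-coordinating model.

We make three contributions. All of them concern homogeneous agents who revise one at a time on undirected layers, with no self-loops on the action layer in the anti-coordinating case.

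First, we correct and extend the convergence theorem. It fails as stated, even on a triangle with cyclic activation (Theorem 1). For each activation sequence with bounded waiting times, the exceptional initial opinions lie in countably many hyperplanes (Theorem 2). For almost all payoff parameters there are no exceptions, and the waiting times need not be bounded (Theorem 3).

Second, we make the theorem quantitative under random activation with comparable activation probabilities (Theorem 4). Convergence is almost sure from every initial state. For fixed payoff parameters, the expected number of switches is $O(nd^2)$, where $d$ is the maximum degree of the opinion layer. The bound depends neither on the weights nor on the topology of the action layer, so any fixed coupling to opinions removes the exponential transients of pure anti-coordination.

Third, we show that this bound is optimal up to a factor $O(\log d)$, for large $d$ and $n\ge5d$, when the agents anti-coordinate and neither action has an advantage (Theorem 5).

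Section 2 fixes the notation and Section 3 describes the model. Sections 4 and 5 treat deterministic and random activation, and Section 6 lists open problems. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Graph Theory

The set of agents is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathbb I\{\cdot\}$ for an indicator. A nonnegative square matrix $M$ is *stochastic* if $M\mathbf 1=\mathbf 1$. Its graph has an edge $(i,j)$ whenever $m_{ij}>0$, and its *degree* is the largest number of nonzero entries in a row.

### 2.2 Game Theory

A *best response* of a player maximizes that player's payoff when the other strategies are held fixed. A *Nash equilibrium* is a profile in which every player uses a best response. A *potential* is a function of the profile whose change under a unilateral deviation is a fixed positive multiple of the change in the deviating player's payoff [15].

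## 3 Model

### 3.1 Payoff Function

We use the model of [14] with homogeneous parameters. Agent $i$ has an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$, and the state of the population is $z=(x,y)$. Actions are observed through a stochastic matrix $A$, and opinions are exchanged through a stochastic matrix $W$. The payoff of agent $i$ is

$$
\begin{aligned}
f_i(z)={}&\frac{\varepsilon\lambda(1-\beta)}4\sum_j a_{ij}\big[(1-x_i)(1-x_j)+(1+\alpha)(1+x_i)(1+x_j)\big]\\
&-\frac{(1-\lambda)\beta}2\sum_j w_{ij}(y_i-y_j)^2-\frac{\lambda\beta}2(y_i-x_i)^2 .
\end{aligned}
$$

The agents coordinate if $\varepsilon=+1$ and anti-coordinate if $\varepsilon=-1$. The parameters $\lambda$ and $\beta$ weigh actions and opinions, and $\alpha$ measures the asymmetry between the two actions.

### 3.2 Update Rule

Put

$$
\mu=1-\lambda,\qquad \kappa=\frac{(1-\beta)(2+\alpha)}{4\beta\mu},\qquad \theta=\frac{\alpha}{2+\alpha},
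$$

and define

$$
g(x)=\varepsilon\kappa(Ax+\theta\mathbf 1),\qquad \Delta(z)=g(x)+Wy .
$$

The discriminant of [14, Proposition 1] is $2\lambda\mu\beta\,\Delta_i(z)$. We call agent $i$ *dissatisfied* if $x_i\Delta_i(z)<0$.

At each time $t=0,1,\dots$, exactly one agent $i=i_t$ is active. That agent applies the update rule of [14]:

$$
\begin{aligned}
x_i(t+1)&=\begin{cases}-x_i(t)&\text{if $i$ is dissatisfied at }z(t),\\ x_i(t)&\text{otherwise,}\end{cases}\\
y_i(t+1)&=\lambda x_i(t+1)+\mu\,(Wy(t))_i .
\end{aligned}\tag{1}
$$

The other agents keep their states. A change of action is a *switch*.

A state is an *equilibrium* if no activation changes it. Equivalently, no agent is dissatisfied and $y$ equals

$$
y^*(x)=\lambda(I-\mu W)^{-1}x\in[-1,1]^n .
$$

If $A$ and $W$ have zero diagonal, then (1) is a best response and the equilibria are exactly the Nash equilibria. We say that a trajectory *converges* if it has finitely many switches and $z(t)$ tends to an equilibrium.

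**Assumption 1 (Population and network).** The parameters satisfy $\lambda,\beta\in(0,1)$, $\alpha\ge0$, and $\varepsilon\in\{-1,+1\}$. The stochastic matrices $A$ and $W$ are symmetric. If $\varepsilon=-1$, then $A$ has zero diagonal.

**Definition 1 (Activation).** An activation sequence is *fair* if every agent is active infinitely often. It has *bounded waiting times* if, for some $T$, every agent is active in every $T$ consecutive steps. A random sequence is *$R$-balanced* if, conditionally on the past, $\Pr(i_t=i)\le R\Pr(i_t=j)$ for all $t,i,j$. The case $R=1$ is *uniform activation*.

### 3.3 Discussion of the Model

Two of our restrictions are not explicit in [14], but convergence fails without them. Take $\varepsilon=-1$, $\alpha=0$, and $\kappa>1$. If $A=I$, every agent is always dissatisfied. If two agents observe only each other, start with the same action, and are always activated together, then both switch forever.

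We use the potential of [6], [14] in the form

$$
\Phi(z)=\tfrac12y^\top Wy-\tfrac1{2\mu}\|y-\lambda x\|^2+\lambda\varepsilon\kappa\big(\tfrac12x^\top Ax+\theta\mathbf 1^\top x\big).
$$

We also define the *residual* $r(t)=\lambda x(t)+\mu Wy(t)-y(t)$. The next lemma records what the potential yields directly.

**Lemma 1.** *Let Assumption 1 hold and put $C_0=1+2/\mu+3\kappa$. Every trajectory of (1) satisfies*

$$
\frac1{2\mu}\sum_{t\ge0}r_{i_t}(t)^2+2\lambda\sum_{t:\ i_t\text{ switches}}|\Delta_{i_t}(z(t))|\le C_0n .\tag{2}
$$

*If the activation sequence is fair and there are finitely many switches, then the trajectory converges.*

*Proof.* See Appendix A. ∎

## 4 Results for Deterministic Activation

### 4.1 A Trajectory That Does Not Converge

Inequality (2) leaves room for infinitely many switches with summable discriminants. This does occur.

**Theorem 1.** *Let $n\ge3$ be odd, let $A=W=(\mathbf 1\mathbf 1^\top-I)/(n-1)$ and $\alpha=0$, and activate the agents cyclically in the order $1,\dots,n$. For all $\lambda,\beta\in(0,1)$ and both values of $\varepsilon$, there is an initial state from which every activation is a switch and no agent's opinion has a limit.*

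*Proof.* See Appendix B. ∎

**Example 1.** Take $n=3$, $\lambda=2/3$, $x(0)=(-1,1,-1)$, and $y(0)=(-\frac79,\frac{19}{27},-\frac{55}{81})$. Agent 1 has discriminant $1/81$ and moves to $(1,\frac{163}{243})$. Agent 2 then has discriminant $-1/243$ and also switches. Each later discriminant is $-1/3$ times the previous one.

For $\varepsilon=-1$, these instances satisfy all hypotheses of [14, Theorem 4], so that theorem needs a correction. They do not contradict [6], where $a_{ii}>0$ is assumed.

### 4.2 Convergence

Such trajectories are exceptional in two senses. First, they require special initial opinions.

**Theorem 2.** *Let Assumption 1 hold and fix an activation sequence with bounded waiting times. There is a countable union of affine hyperplanes in $\mathbb R^n$ such that the trajectory of (1) converges for every $x(0)$ and every $y(0)$ outside this union. In particular, it converges for Lebesgue-almost every $y(0)$.*

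Second, they require special payoff parameters, even if the waiting times are unbounded.

**Theorem 3.** *Fix $A$, $W$, $\lambda$, and $\varepsilon$ as in Assumption 1. There is a nonzero polynomial $P$ in two variables with the following property. If $\alpha\ge0$, $\beta\in(0,1)$, and $P(\alpha,\beta)\ne0$, then the trajectory of (1) converges for every initial state and every fair activation sequence.*

*Proof of Theorems 2 and 3.* See Appendix C. ∎

**Remark 1.** By Theorem 1, neither exceptional set can be removed. Moreover, by continuity, initial opinions close to those of Example 1 produce arbitrarily many switches. Under deterministic activation, the number of switches therefore has no uniform bound, even among the convergent trajectories on a triangle.

## 5 Results for Random Activation

### 5.1 Convergence

Let $N$ be the total number of switches along a trajectory. To measure time, we use the following notion.

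**Definition 2 (Settled state).** For $\eta\in(0,1]$, a state is *$\eta$-settled* if no agent is dissatisfied and $\|y-y^*(x)\|_\infty\le\eta$. We write $D_\eta$ for the number of times $t\ge0$ at which $z(t)$ is not $\eta$-settled.

In particular, a trajectory visits an $\eta$-settled state no later than time $D_\eta$.

**Theorem 4.** *Let Assumption 1 hold, let $W$ have degree at most $d$, and let the activation be $R$-balanced. From every initial state, the trajectory of (1) converges almost surely, and*

$$
\mathbb E N\le C_1R\,nd^2,\qquad \mathbb E D_\eta\le C_2R^2\,n^2d^2\ln(n/\eta)\quad\text{for all }\eta\in(0,1].
$$

*Here $C_1=9C_0/(\lambda^2\mu)$, and $C_2$ also depends only on $\lambda,\beta,\alpha$.*

*Proof.* See Appendix D. ∎

A switch may raise the potential by almost nothing, but it moves the agent's opinion and so changes the residuals of the neighbors. A neighbor who revises before this change is canceled raises the potential in turn. In Example 1, the cancellation always comes first. A random order cannot arrange this consistently.

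For bounded $d$ and $R$, Theorem 4 gives a bounded expected number of switches per agent on average, whatever the action layer is.

**Remark 2.** Let $\gamma=\min_{x,i}|\Delta_i(x,y^*(x))|$ and suppose that $\eta<\gamma$. At an $\eta$-settled state, $x_i\Delta_i(x,y^*(x))\ge-\eta$ for all $i$, and hence $x_i\Delta_i(x,y^*(x))\ge\gamma$. A revision without a switch does not increase $\|y-y^*(x)\|_\infty$, so the state remains $\eta$-settled forever. In this case $D_\eta$ also bounds the time of the last switch.

### 5.2 Lower Bounds

The quadratic dependence on the degree is necessary, up to a logarithm.

**Theorem 5.** *Let $\varepsilon=-1$, $\alpha=0$, and $\lambda,\beta\in(0,1)$. There are constants $C_3>0$ and $d_0$, depending only on $\lambda$ and $\beta$, with the following property. For all $d\ge d_0$ and $n\ge5d$, there are connected layers $A,W$ satisfying Assumption 1, with $W$ of degree at most $d$, and an initial state, such that under uniform activation*

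$$
\mathbb E N\ge C_3\frac{nd^2}{\ln d},\qquad \mathbb E D_\eta\ge C_3\frac{nd^3}{\ln d}\quad\text{for all }\eta\in(0,1].
$$

*Proof.* See Appendix E. ∎

For these parameters and uniform activation, take $d=\lfloor n/5\rfloor$ in Theorem 5 and $d=n$ in Theorem 4. The worst case of $\mathbb EN$ over all networks and initial states then lies between $\Omega(n^3/\log n)$ and $O(n^3)$. For fixed $\eta$, the worst case of $\mathbb ED_\eta$ lies between $\Omega(n^4/\log n)$ and $O(n^4\log n)$.

### 5.3 Comparison with Pure Anti-Coordination

The feedback through opinions also makes exact equilibria easy to compute.

**Proposition 1.** *Let Assumption 1 hold with $\lambda,\beta,\alpha$ fixed. An equilibrium of (1) can be computed with $O(n^3)$ arithmetic operations and comparisons.*

*Proof.* See Appendix F. ∎

**Remark 3.** For $\varepsilon=-1$ and $\alpha=\beta=0$, the payoff is that of the weighted cut game, for which [11], [12] give PLS-completeness and exponential transients. These results persist when $A$ is required to be stochastic.

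To see this, scale the weights so that all weighted degrees are at most one. Attach four new nodes to each node, each with a quarter of the missing weight. Split the four into two pairs, and join each pair by its remaining weight, which is at least $3/4$. Opposite actions within a pair are stable and are forced at equilibrium, and their effects on the original node cancel. The polynomial bounds above are thus due to the opinions rather than to the normalization of $A$.

## 6 Conclusion

Under Assumption 1, the coevolutionary dynamics can oscillate forever, but with bounded waiting times this requires both exceptional parameters and exceptional initial opinions. Balanced random activation removes the exceptions and gives a weight-independent bound on the expected number of switches, which is nearly optimal in the setting of Theorem 5.

Three questions remain open: i) whether the factor $\log d$ between the two bounds on $\mathbb EN$ can be removed; ii) the order of $\mathbb ED_\eta$ when $d$ is much smaller than $n$; and iii) whether similar bounds hold for useful classes of heterogeneous or mixed populations.

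## Appendix A: Proof of Lemma 1

Let $i=i_t$, and let $X(t)$ and $Y(t)$ be the increments of $x_i$ and $y_i$ at time $t$. By (1),

$$
Y(t)=r_i(t)+\lambda X(t).\tag{3}
$$

Drop the argument $t$ and write $b=(Wy)_i$. The quantity $y_i-\lambda x_i$ changes from $\mu b-r_i$ to $\mu b$. By symmetry of $A$ and $W$, the three terms of $\Phi$ change by

$$
bY+\tfrac12w_{ii}Y^2,\qquad -br_i+\tfrac1{2\mu}r_i^2,\qquad \lambda Xg_i(x)+\tfrac12\lambda\kappa\varepsilon a_{ii}X^2 .
$$

Since $w_{ii}\ge0$ and $\varepsilon a_{ii}\ge0$, the total is at least $r_i^2/(2\mu)+\lambda X\Delta_i$. At a switch, $X\Delta_i=2|\Delta_i|$. The three terms of $\Phi$ range over intervals of length at most $n$, $2n/\mu$, and $3\kappa n$. Summing over $t$ gives (2).

Let $G_i$ be the identity matrix with its $i$th row replaced by the $i$th row of $\mu W$. These matrices do not increase $\|\cdot\|_\infty$, and a product that contains each of them multiplies $\|\cdot\|_\infty$ by at most $\mu$. Hence, for a fair sequence and every $s$,

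$$
G(t,s):=G_{i_{t-1}}\cdots G_{i_s}\longrightarrow0\qquad(t\to\infty).\tag{4}
$$

If $x(t)=x$ for all $t\ge s$, then $y(t)-y^*(x)=G(t,s)(y(s)-y^*(x))\to0$. Each agent satisfies $x_i\Delta_i(z(t))\ge0$ at infinitely many times, and therefore also in the limit. So the limit is an equilibrium. ∎

## Appendix B: Proof of Theorem 1

The polynomial $(n-1)\varrho^{n-1}-\mu(1+\varrho+\dots+\varrho^{n-2})$ equals $-\mu$ at $\varrho=0$ and $n-1$ at $\varrho=-1$. Let $\varrho\in(-1,0)$ be a root. For $k\ge1$, define

$$
\hat z_k=\big((-1)^k,\ \lambda(-1)^k+\mu\varrho^k\big)\in\{-1,1\}\times[-1,1],
$$

and start agent $i$ at $\hat z_i$.

We claim that at time $t$ agent $i$ holds $\hat z_k$, where $k\in\{t+1,\dots,t+n\}$ and $k\equiv i\pmod n$. Suppose that this holds at time $t$. The active agent $i$ holds $\hat z_{t+1}$ and observes $\hat z_{t+2},\dots,\hat z_{t+n}$. Since $n-1$ is even, the observed actions sum to zero. Therefore

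$$
\Delta_i=(Wy)_i=\frac{\mu\varrho^{t+2}}{n-1}(1+\varrho+\dots+\varrho^{n-2})=\varrho^{t+n+1}.
$$

By (1), the agent moves to $\hat z_{t+n+1}$, which proves the claim. As $n$ is odd, this move is a switch. Every opinion accumulates at both $\lambda$ and $-\lambda$. ∎

## Appendix C: Proof of Theorems 2 and 3

### C.1 Late Switches

Let $\mathcal C$ be the finite set of all values $(Wx)_i$, with $i\in\mathcal V$ and $x\in\{-1,1\}^n$. For $c\in\mathcal C^n$, put $u^c=\lambda(I-\mu W)^{-1}c$. Along a trajectory, put $u(t)=(y(t)-\lambda x(t))/\mu$.

**Lemma 2.** *Let Assumption 1 hold and let the activation be fair. For every trajectory, there are a time $s$ and a vector $c\in\mathcal C^n$ such that $e(t)=u(t)-u^c$ has the following properties for all $t\ge s$.*

1. *$e(t)=G(t,s)e(s)$.*
2. *If $i=i_t$ switches at time $t$, then $g_i(x(t))+u_i^c=0$ and $x_i(t+1)e_i(t+1)>0$.*

*Proof.* For $i=i_t$, write $c(t)=(Wx(t))_i\in\mathcal C$. By (1),

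$$
u_i(t+1)=(Wy(t))_i=\lambda c(t)+\mu(Wu(t))_i ,\tag{5}
$$

and the other entries of $u$ do not change. Also, $u_i(t+1)-u_i(t)=r_i(t)/\mu$, which tends to zero by (2).

Define $b_0=0$ and $b_k=(1+\mu b_{k-1})/\lambda$. This sequence is increasing and $b_1\ge1$. Choose $\delta>0$ such that distinct elements of $\mathcal C$ differ by more than $5b_n\delta/\lambda$. Then choose $s$ such that $\|u(t+1)-u(t)\|_\infty\le\delta$ for all $t\ge s$.

Let $k(t)$ be the number of distinct agents active at the times $s,\dots,t-1$. We prove by induction that

$$
\|u(t)-u(s)\|_\infty\le b_{k(t)}\delta\qquad(t\ge s).\tag{6}
$$

Assume (6) up to time $t$. Let $i=i_t$, and let $t'\ge s$ be the first time at which $i$ is active. Then $u_i(t')=u_i(s)$. If $t'=t$, then $|u_i(t+1)-u_i(s)|\le\delta$, and (6) holds at $t+1$.

If $t'<t$, put $k=k(t)=k(t+1)$, so that $k(t')\le k-1$. By (5),

$$
u_i(t+1)-u_i(t'+1)=\lambda\big(c(t)-c(t')\big)+\mu\big(W(u(t)-u(t'))\big)_i .
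$$

In absolute value, the left side is at most $(2+b_k)\delta\le3b_n\delta$, and the last term is at most $\mu(b_k+b_{k-1})\delta\le2b_n\delta$. The choice of $\delta$ forces $c(t)=c(t')$. The same identity now gives

$$
|u_i(t+1)-u_i(s)|\le\delta+\mu(b_k+b_{k-1})\delta=b_k\delta ,
$$

which completes the induction.

The induction also showed that, from time $s$ on, $c(t)$ depends only on the active agent. Write $c(t)=c_{i_t}$ with $c\in\mathcal C^n$. Since $u^c=\lambda c+\mu Wu^c$, equation (5) gives the first property, and $e(t)\to0$ by (4).

For $i=i_t$, equation (5) also gives

$$
\Delta_i(z(t))=\big[g_i(x(t))+u_i^c\big]+e_i(t+1).
$$

By (2), the left side is absolutely summable over the switching times. The bracket takes finitely many values, so it vanishes at all sufficiently late switches. At such a switch, the new action is the sign of $\Delta_i(z(t))=e_i(t+1)\ne0$. Increasing $s$, which preserves the first property, gives the second. ∎

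### C.2 Proof of Theorem 3

The equation $g_i(x)+u_i^c=0$ is equivalent to

$$
\varepsilon(1-\beta)\big[(2+\alpha)(Ax)_i+\alpha\big]+4\beta\mu u_i^c=0 .
$$

The vector $u^c$ does not depend on $\alpha$ or $\beta$, so the left side is a polynomial in $(\alpha,\beta)$. At $\beta=0$ it equals $\varepsilon[2(Ax)_i+\alpha(1+(Ax)_i)]$, so it is not the zero polynomial.

Let $P$ be the product of these polynomials over all $i$, $x$, and $c$. If $P(\alpha,\beta)\ne0$, then Lemma 2 excludes switches from time $s$ on, and Lemma 1 gives convergence. ∎

### C.3 Proof of Theorem 2

Fix a connected component $\mathcal K$ of the graph of $W$. The matrices $G_i$ are block diagonal with respect to the components. In Steps 1 and 2, all matrices and vectors are restricted to $\mathcal K$.

*Step 1: columns of long products.* Let $B=G(t+nT,t)$ for any $t$. We show that each column of $B$ is either zero or positive. This is clear if $|\mathcal K|=1$, so assume $|\mathcal K|\ge2$.

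Follow the support of column $k$ as the factors are applied, starting from $\{k\}$. After an activation of $i$, the support contains $i$ exactly when it previously contained some $j$ with $w_{ij}>0$. Other memberships do not change. A neighbor of $k$ other than $k$ is active within $T$ steps. By then the support is either empty, in which case it stays empty, or connected with at least two nodes. A connected support with at least two nodes never loses a node, remains connected, and gains a node every $T$ steps until it equals $\mathcal K$. This proves the assertion.

Every positive entry of $B$ is at least $\omega=(\mu w_{\min})^{nT}$, where $w_{\min}$ is the least positive entry of $W$. The row sums of $B$ lie in $(0,1]$, so at least one column is positive.

*Step 2: eventual sign.* We use the classical ratio argument for products of nonnegative matrices [16]. Fix a time $s$ and a vector $v$. For $t\ge s$, put

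$$
h(t)=G(t,s)\mathbf 1>0,\qquad \rho_i(t)=\frac{(G(t,s)v)_i}{h_i(t)} .
$$

For $t'\ge t$ and $B=G(t',t)$, we have $\rho(t')=Q\rho(t)$, where $Q_{ij}=B_{ij}h_j(t)/(Bh(t))_i$. The matrix $Q$ is stochastic, so $\max_i\rho_i$ is nonincreasing and $\min_i\rho_i$ is nondecreasing.

Take $t'=t+nT$. Among the positive columns of $B$, choose the index $j$ with the largest $h_j(t)$. Then $(Bh(t))_i\le h_j(t)$, so $Q_{ij}\ge\omega$ for every $i$. Hence $\max_i\rho_i-\min_i\rho_i$ is multiplied by at most $1-\omega$ every $nT$ steps.

All the ratios therefore have a common limit. This limit is linear in $v$ and lies between the extreme entries of $v$. So it equals $\pi^\top v$ for a probability vector $\pi=\pi(s,\mathcal K)$. If $\pi^\top v\ne0$, then all entries of $G(t,s)v$ eventually have the sign of $\pi^\top v$.

*Step 3: the exceptional set.* Extend $\pi$ by zeros outside $\mathcal K$. Suppose that an agent of $\mathcal K$ switches infinitely often, and take $s$ and $c$ from Lemma 2. That agent switches in both directions at arbitrarily late times. Lemma 2 and Step 2 therefore give

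$$
\pi(s,\mathcal K)^\top\big(u(s)-u^c\big)=0 .\tag{7}
$$

For a given action history $x(0),\dots,x(s)$, rule (1) gives $u(s)=\mu^{-1}G(s,0)y(0)+b$, where $b$ depends only on that history. Since $\pi^\top G(s,0)\mathbf 1>0$, equation (7) confines $y(0)$ to an affine hyperplane. There are countably many choices of $s$, $\mathcal K$, $c$, and the history. Outside the resulting hyperplanes there are finitely many switches, and Lemma 1 applies. ∎

## Appendix D: Proof of Theorem 4

Conditionally on the past, each agent is active with probability at least $1/(Rn)$. The activation sequence is thus almost surely fair.

*Number of switches.* We keep the increments $X(t)$ and $Y(t)$ of Appendix A. Fix an agent $j$ and put $\mathcal N_j=\{i:w_{ij}>0\}\cup\{j\}$, so that $|\mathcal N_j|\le2d$. When $i=i_t$ is active,

$$
r_j(t+1)=\begin{cases}r_j(t)+\mu w_{ij}Y(t)&\text{if }i\ne j,\\ \mu w_{jj}Y(t)&\text{if }i=j.\end{cases}
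$$

In both cases, $\mu^2w_{ij}^2Y(t)^2\le2r_j(t)^2+2r_j(t+1)^2$.

The residual $r_j$ changes only when an agent of $\mathcal N_j$ is active. Its value just after one such activation is thus its value just before the next. Summing over these activations gives

$$
\mu^2\sum_tw_{i_tj}^2Y(t)^2\le4\sum_t\mathbb I\{i_t\in\mathcal N_j\}\,r_j(t)^2 .
$$

The value $r_j(t)$ is determined by the past, and conditionally on the past $\Pr(i_t\in\mathcal N_j)\le2dR\Pr(i_t=j)$. Therefore

$$
\mu^2\,\mathbb E\sum_tw_{i_tj}^2Y(t)^2\le8dR\;\mathbb E\sum_t\mathbb I\{i_t=j\}\,r_j(t)^2 .
$$

Now sum over $j$. By the Cauchy–Schwarz inequality, $\sum_jw_{ij}^2\ge1/d$ for every $i$. By (2), $\sum_tr_{i_t}(t)^2\le2\mu C_0n$. Hence

$$
\mathbb E\sum_tY(t)^2\le\frac{16C_0}{\mu}Rnd^2 .
$$

At a switch, (3) gives $4\lambda^2\le2Y(t)^2+2r_{i_t}(t)^2$. It follows that

$$
\mathbb EN\le\frac1{2\lambda^2}\Big(\frac{16C_0}{\mu}Rnd^2+2\mu C_0n\Big)\le C_1Rnd^2 .
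$$

In particular, $N$ is almost surely finite, and Lemma 1 gives almost sure convergence.

*Times with a dissatisfied agent.* At each such time, a switch occurs with conditional probability at least $1/(Rn)$. The expected number of these times is thus at most $Rn\,\mathbb EN$.

*Times with unsettled opinions.* Between switches, the opinions follow a randomized Gauss–Seidel iteration, to which we apply the standard energy estimate (cf. [17]). Put

$$
L=I-\mu W,\qquad v=y-y^*(x),\qquad E=v^\top Lv .
$$

The eigenvalues of $L$ lie in $[\lambda,2]$, and $r=-Lv$. Hence

$$
\lambda\|v\|_\infty^2\le E\le8n,\qquad \|r\|^2\ge\lambda E .
$$

Adding $r_i$ to $v_i$ changes $E$ to $E-(2-L_{ii})r_i^2$, which lies in $[0,E-r_i^2]$. This is the effect of activating $i$ when no switch occurs. Consequently,

$$
\mathbb E\big[E(t+1)\,\mathbb I\{\text{no switch at }t\}\mid\text{past}\big]\le E(t)-\frac{\|r(t)\|^2}{Rn}\le\Big(1-\frac{\lambda}{Rn}\Big)E(t).
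$$

Divide time into the $N+1$ maximal intervals on which $x(t)$ is constant, and condition on the past at the start of one of them. By Markov's inequality, the probability that $s$ steps later the interval is still running and $\|v\|_\infty>\eta$ is at most

$$
\min\Big\{1,\ \frac{8n}{\lambda\eta^2}\exp\Big(-\frac{\lambda s}{Rn}\Big)\Big\}.
$$

Summing over $s$ and over the intervals, and adding the times with a dissatisfied agent, we obtain

$$
\mathbb ED_\eta\le Rn\,\mathbb EN+(1+\mathbb EN)\Big[1+\frac{Rn}{\lambda}\Big(1+\ln\frac{8n}{\lambda\eta^2}\Big)\Big].
$$

The bound on $\mathbb EN$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

We first build a quadratic function with moderate coefficients on which every ascent from a given point is long. We then make its interactions anti-coordinating. Finally, we embed it in a network in which a pool of agents cancels the effect of each switch before many neighbors observe it. Forcing all ascents to be long is a familiar goal in local search [11]–[13]. Here each gain must also be large enough to dominate the fluctuations of the opinions.

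By a *quadratic function* we mean a multilinear polynomial of degree at most two, in variables with values $\pm1$. The *load* of a variable is the sum of the absolute coefficients of the monomials that contain it. A *flip* changes the sign of one variable, and so changes the function by at most twice that variable's load.

A quadratic function with a starting point is a *$K$-ramp* if the following conditions hold at every point reachable from the start by fewer than $K$ increasing flips:

- the number of increasing flips is between one and three;
- each of them raises the function by exactly $1$;
- every other flip lowers the function by at least $1$.

### E.1 A Long Ramp with Small Loads

**Lemma 3.** *Let $q\ge4$ be even, let $\ell$ be an odd multiple of $q$, and put $K=q(\ell-1)^2$. There is a $K$-ramp $F$ in $2\ell+q$ variables whose loads are at most $7q\ell$.*

*Proof.* We couple three cyclic counters, each written in the standard twisted-ring (Johnson) code.

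*The code.* Let $p\in\{q,\ell\}$. Call a function $\varphi$ on $\mathbb Z$ *$p$-antiperiodic* if $\varphi(c+p)=-\varphi(c)$. For $0\le c\le p$, let $J_p(c)\in\{-1,1\}^p$ have its first $c$ entries equal to $+1$ and the others equal to $-1$. Extend $J_p$ to be $p$-antiperiodic. Its $2p$ values are the *codewords*. The only codewords one flip away from $J_p(c)$ are $J_p(c\pm1)$.

Every $p$-antiperiodic function satisfies

$$
\varphi(c)=\frac12\sum_{k=1}^p\big(\varphi(k)-\varphi(k-1)\big)J_p(c)_k .\tag{8}
$$

Indeed, the identity follows by telescoping for $0\le c\le p$, and both sides are $p$-antiperiodic.

For $s\in\{-1,1\}^p$, put

$$
\Pi(s)=s_1s_2+\dots+s_{p-1}s_p-s_ps_1 .
$$

The product of the $p$ terms is $-1$, so an odd number of them are negative. Exactly one is negative if and only if $s$ is a codeword. Thus $\Pi=p-2$ on codewords, and $\Pi\le p-6$ elsewhere.

*The couplings.* Let $\psi_p$ be the $p$-antiperiodic function with $\psi_p(\xi)=p+\xi$ for $0\le\xi\le p-1$. Then

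$$
\psi_p(\xi)\le-p\qquad\text{for }\xi\in[-p,-1]\cup[p,2p-1].\tag{9}
$$

Put $\psi_p'(\xi)=\psi_p(\xi)-\psi_p(\xi-1)$. Its absolute value is $3p-1$ if $p$ divides $\xi$, and $1$ otherwise. So $|\psi'_p|$ sums to less than $4p$ over any complete set of residues modulo $p$.

The function $\psi_p(c'-(p-1)c)$ is $p$-antiperiodic in $c'$. It is also $\ell$-antiperiodic in $c$, because $(p-1)\ell$ is an odd multiple of $p$. Applying (8) in both arguments, we write it as $B_p(J_\ell(c),J_p(c'))$, where $B_p$ is the bilinear form with coefficients

$$
\tfrac14\big[\psi_p'(k-(p-1)j)-\psi_p'(k-(p-1)(j-1))\big],\qquad 1\le j\le\ell,\quad 1\le k\le p .
$$

Since $k-(p-1)j\equiv k+j\pmod p$, the loads in $B_p$ are at most $2p$ for the first argument and at most $2\ell$ for the second.

Put $\nu=q(\ell-1)+1\le q\ell$. For $s^1,s^2\in\{-1,1\}^\ell$ and $s^3\in\{-1,1\}^q$, define

$$
\begin{aligned}
F_0&=qB_\ell(s^1,s^2)+B_q(s^2,s^3)+\tfrac\nu2\mathbf 1^\top s^1,\\
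F&=F_0+2q\ell\big(\Pi(s^1)+\Pi(s^2)+\Pi(s^3)\big).
\end{aligned}
$$

The loads are at most $3q\ell$ in $F_0$, and hence at most $7q\ell$ in $F$. A flip that turns a codeword into a non-codeword changes $F$ by at most $6q\ell-8q\ell\le-1$.

*The ascents.* Consider the point $(J_\ell(c_1),J_\ell(c_2),J_q(c_3))$, where $0\le c_1\le\ell$. Put

$$
\xi_2=c_2-(\ell-1)c_1,\qquad \xi_3=c_3-(q-1)c_2 .
$$

Up to an additive constant,

$$
F=q\psi_\ell(\xi_2)+\psi_q(\xi_3)+\nu c_1 .\tag{10}
$$

Call the triple $(c_1,c_2,c_3)$ *admissible* if $0\le\xi_2\le\ell-1$ and $0\le\xi_3\le q-1$. On admissible triples, (10) equals a constant plus

$$
q\xi_2+\xi_3+\nu c_1=c_1+c_2+c_3 .
$$

Take an admissible triple with $1\le c_1\le\ell-1$, and change one counter by $\pm1$. There are three cases.

- If the new triple is admissible, then $F$ changes by the same $\pm1$.
- If $\xi_2$ leaves its range, then by (9) the first term of (10) falls by at least $2q\ell$. The other two terms together rise by at most $q\ell$.
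- If only $\xi_3$ leaves its range, then the second term falls by at least $2q$. The first rises by at most $q$, and the third is unchanged.

The increasing flips are therefore exactly the unit increases of a counter that preserve admissibility, and every other flip lowers $F$ by at least $1$. There are at most three increasing flips. There is also at least one: increase $c_3$ if $\xi_3<q-1$; otherwise increase $c_2$ if $\xi_2<\ell-1$; otherwise increase $c_1$.

Start at $c_1=1$ and $\xi_2=\xi_3=0$. After $k$ increasing flips, we have $k=\nu(c_1-1)+q\xi_2+\xi_3$. Since $K<\nu(\ell-1)$, the condition $1\le c_1\le\ell-1$ holds as long as $k<K$. ∎

### E.2 Making the Interactions Anti-Coordinating

**Lemma 4.** *For $q,\ell,K$ as in Lemma 3, there is a $2K$-ramp $\tilde F$ in $4\ell+2q$ variables, with loads at most $20q\ell$ and with nonpositive coefficients on all monomials of degree two. The sum of the variables is $0$ at the start, and it stays in $\{0,2\}$ during the first $2K$ increasing flips.*

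*Proof.* Replace the $k$th variable of $F$ by a pair $(u_k,v_k)$, and put $s_k=(u_k-v_k)/2$ and $\sigma_k=(u_k+v_k)/2$. Let $F_{jk}$ be the coefficient of $s_js_k$ in $F$. Define

$$
\tilde F=2F(s)-2\sum_{j<k}(|F_{jk}|+1)\sigma_j\sigma_k-6q\ell\sum_k(1-u_k)(1-v_k).
$$

The coefficient of $u_kv_k$ is $-6q\ell$. For $j\ne k$, a variable of pair $k$ is joined to the two variables of pair $j$ with the coefficients $(\pm F_{jk}-|F_{jk}|-1)/2$. These are negative, and their absolute values sum to $|F_{jk}|+1$. The first two terms of $\tilde F$ thus contribute a load of at most $7q\ell+2\ell+q\le8q\ell$. The last term contributes $12q\ell$.

A flip that creates a pair $(-1,-1)$ changes $\tilde F$ by at most $16q\ell-24q\ell\le-1$. It remains to examine the other flips.

Call a point *clean* if $v=-u$, and start at the clean point whose $s$ is the start of $F$. At a clean point, turning pair $k$ into $(1,1)$ sets $s_k=0$. By multilinearity, this changes $\tilde F$ by exactly the amount by which flipping $s_k$ changes $F$.

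Suppose that an increasing flip of this kind has been made in pair $k$. Completing the reversal of the pair gains $1$, and undoing the flip loses $1$. Turning another pair $j$ into $(1,1)$ raises $2F(s)$ by at most $1+2|F_{jk}|$ and lowers the second term by $2|F_{jk}|+2$. That flip therefore loses at least $1$.

Hence the increasing flips of $\tilde F$ carry out increasing flips of $F$, one at a time and in two steps each. The sum of the variables alternates between $0$ and $2$. ∎

### E.3 The Network

In the rest of this appendix, "large" and all implied constants depend only on $\lambda$ and $\beta$. Let $m$ be a large even integer and put $\vartheta=\lambda/16$. Let $q$ be the largest even integer with

$$
q\le\frac{\kappa\vartheta m}{160\ln m}.\tag{11}
$$

For large $m$ we have $4\le q\le m/48$, so there is an odd multiple $\ell$ of $q$ in $[m/24,m/12]$. Then $K=q(\ell-1)^2$ satisfies $K\le m^3$ and $K=\Omega(m^3/\ln m)$.

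*Agents and initial state.* We use $4m$ agents, in four groups $\mathcal U,\mathcal L_1,\mathcal L_2,\mathcal L_3$ of size $m$. The group $\mathcal U$ consists of a *core* of $4\ell+2q\le m/2$ agents and a *pool* formed by the rest. The core actions are the variables of $\tilde F$, initially at its starting point. In the pool and in each $\mathcal L_k$, half of the agents start with each action. We set $y(0)=\lambda x(0)$.

Let $\mathcal L^\pm$ be the set of agents outside $\mathcal U$ with initial action $\pm1$. Each of these two sets has $3m/2$ elements.

*Opinion layer.* Join every agent of $\mathcal U$ to every agent of $\mathcal L_1$, and every agent of $\mathcal L_2$ to every agent of $\mathcal L_3$, with weight $1/m$. This defines a symmetric stochastic matrix $W$ of degree $m$.

*Role of the pool.* Put $S=\sum_{i\in\mathcal U}x_i$ and $H=2\tilde F-S^2/4$. As a quadratic function of the actions in $\mathcal U$,

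$$
H=\text{const}-\sum_{i<j}b_{ij}x_ix_j+\sum_ih_ix_i ,
$$

where $b_{ij}=b_{ji}\ge0$ and $b_{ii}=0$. The loads of $H$ are at most $40q\ell+m/2\le4qm$.

Suppose that the core has made fewer than $2K$ flips, all increasing for $\tilde F$, and that the pool actions sum to $0$ or $-2$. Then $S\in\{-2,0,2\}$, and Lemma 4 gives the following facts.

- A core flip that increases $\tilde F$ raises $H$ by at least $1$. Any other core flip lowers $H$ by at least $1$.
- A pool flip that takes $S$ from $\pm2$ to $0$ raises $H$ by $1$, and leaves the pool sum in $\{0,-2\}$. Any other pool flip lowers $H$ by at least $1$.
- If $S\ne0$, then at least $m/4$ pool agents have a flip that increases $H$.

The supposition therefore persists along flips that increase $H$, until the core has made $2K$ flips. A flip of $x_i$ changes $H$ by $-2x_i\partial_iH$, where $\partial_iH=h_i-\sum_jb_{ij}x_j$. Hence $|\partial_iH|\ge1/2$ throughout.

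*Action layer.* Put $\zeta=1/(20qm)$, and set $a_{ij}=\zeta b_{ij}$ for $i,j\in\mathcal U$. Each $i\in\mathcal U$ spreads the total weight

$$
\rho_i^\pm=\tfrac12\Big(1-\zeta\sum_jb_{ij}\mp\zeta h_i\Big)\in\big[\tfrac25,\tfrac35\big]
$$

evenly over $\mathcal L^\pm$, and these weights are mirrored to keep $A$ symmetric. All agents of $\mathcal L^+$ then have the same total weight toward $\mathcal U$, and it is at most $2/5$. The same is true of $\mathcal L^-$.

Join $\mathcal L^+$ to $\mathcal L^-$ with equal weights that total $3/5$ per agent. Spread each agent's remaining weight evenly over the other members of the same set $\mathcal L^\pm$. The resulting matrix $A$ is symmetric and stochastic, with zero diagonal.

Recall that $g(x)=-\kappa Ax$. As long as the agents outside $\mathcal U$ keep their initial actions,

$$
g_i(x)=\kappa\zeta\,\partial_iH\quad(i\in\mathcal U),\qquad x_jg_j(x)\ge\kappa/5\quad(j\notin\mathcal U).\tag{12}
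$$

### E.4 Fluctuations of the Opinions

Activate the $4m$ agents uniformly. For $i\in\mathcal U\cup\mathcal L_1$, put $o_i=m|y_i-\lambda x_i|$. Let $Z_{\mathcal U}$ and $Z_{\mathcal L_1}$ be the sums of the $o_i$ over the two groups. Put $Z=Z_{\mathcal U}+Z_{\mathcal L_1}$ and $\chi=\mathbb I\{S\ne0\}$. Let $\tau$ be the first time at which either the core has made $2K$ switches or $Z\ge4\ln m/\vartheta$.

We claim that the following statements hold up to time $\tau$:

- no agent outside $\mathcal U$ switches, and $y_j=\lambda x_j$ on $\mathcal L_2\cup\mathcal L_3$;
- every switch in $\mathcal U$ increases $H$;
- $o_i\le2$ for all $i\in\mathcal U\cup\mathcal L_1$.

Assume them up to a time $t<\tau$. On $\mathcal L_2\cup\mathcal L_3$ we have $(Wy)_j=0$. On $\mathcal L_1$, for large $m$,

$$
|(Wy)_j|\le\frac{2\lambda\chi+Z_{\mathcal U}/m}{m}\le\frac4m<\frac\kappa5 .
$$

By (12), no agent outside $\mathcal U$ is dissatisfied. The actions in $\mathcal L_1$ sum to zero, so for $i\in\mathcal U$, by (11),

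$$
|(Wy)_i|\le\frac{Z_{\mathcal L_1}}{m^2}<\frac{4\ln m}{\vartheta m^2}\le\frac{\kappa\zeta}2 .
$$

Hence an agent of $\mathcal U$ is dissatisfied exactly when that agent's flip increases $H$. These bounds also show that no discriminant vanishes.

Let $o_i'$ be the value that $o_i$ would take if $i$ were activated. Then $o_i'=m\mu|(Wy)_i|$, so

$$
o_i'\le\mu Z_{\mathcal L_1}/m\quad(i\in\mathcal U),\qquad o_j'\le\mu\big(2\lambda\chi+Z_{\mathcal U}/m\big)\quad(j\in\mathcal L_1).\tag{13}
$$

Both bounds are at most $2\mu(1+\lambda)\le2$. This proves the claim.

In particular, at each time before $\tau$ the core switches with conditional probability between $1/(4m)$ and $3/(4m)$. It makes at most $2K$ switches before $\tau$, so

$$
\mathbb E\tau\le8Km .\tag{14}
$$

We now use an exponential drift argument, in the manner of [18], for

$$
V=2^{\chi}\exp(\vartheta Z).
$$

Fix a state at a time $t<\tau$. For $i\in\mathcal U\cup\mathcal L_1$, let $\chi_i$ be the value of $\chi$ after activating $i$, and put $E_i=\exp(\vartheta(o_i'-o_i))\in[1/2,2]$. Activations in $\mathcal L_2\cup\mathcal L_3$ change nothing, so

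$$
\mathbb E\big[V(t+1)-V(t)\mid\text{past}\big]=\frac{V}{4m}\Big[\sum_i(E_i-1)+\sum_i\big(2^{\chi_i-\chi}-1\big)E_i\Big].
$$

For the first sum, we use $\exp(a)-1\le a+a^2$ for $|a|\le1$, together with $(o_i'-o_i)^2\le2(o_i'+o_i)$. By (13) and $\lambda\mu\le1/4$, we also have $\sum_io_i'\le\mu Z+m\chi/2$. Therefore

$$
\sum_i(E_i-1)\le\vartheta\Big[(1+2\vartheta)\Big(\mu Z+\frac{m\chi}2\Big)-(1-2\vartheta)Z\Big]\le-\frac{\lambda\vartheta}2Z+\frac{m\chi}{16}.
$$

For the second sum, there are two cases. If $\chi=0$, at most three agents are dissatisfied, and the sum is at most $6$. If $\chi=1$, no term is positive, and at least $m/4$ pool agents contribute at most $-1/4$ each. In both cases the sum is at most $6-m\chi/16$. We conclude that

$$
\mathbb E\big[V(t+1)-V(t)\mid\text{past}\big]\le\frac V{4m}\Big(6-\frac{\lambda\vartheta}2Z\Big)\le\frac{3\exp(12/\lambda)}m .
$$

The last inequality holds because the parenthesis is positive only if $V\le2\exp(12/\lambda)$.

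Since $V(0)=1$, summing up to time $\min(t,\tau)$ and applying (14) and Fatou's lemma gives $\mathbb EV(\tau)\le1+24\exp(12/\lambda)K$. By Markov's inequality, for large $m$,

$$
\Pr\big(Z(\tau)\ge4\ln m/\vartheta\big)\le\frac{1+24\exp(12/\lambda)m^3}{m^4}\le\frac12 .
$$

With probability at least $1/2$, the core thus makes $2K$ switches before $\tau$. The expected number of core switches before $\tau$ is at least $K$.

### E.5 Completion of the Proof

Let $d$ be large, let $n\ge5d$, and let $m$ be the largest even integer with $m\le d-2$. Take $\lfloor(n-2)/(4m)\rfloor\ge n/(10d)$ disjoint copies of the network above. At least two agents remain. Join them in both layers by a cycle with weights $1/2$, or by a unit edge if there are exactly two, and give them arbitrary initial states.

The successive activations within each copy are independent and uniform on that copy. Counting only the core switches of each copy before its stopping time, we get

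$$
\mathbb EN\ge\frac{nK}{10d}.
$$

Let $\tau'$ be the time at which the first copy reaches its stopping time. At every time before $\tau'$, that copy has a dissatisfied agent, and its core switches with conditional probability at most $3/n$. Hence

$$
\mathbb ED_\eta\ge\mathbb E\tau'\ge\frac{nK}3 .
$$

It remains to make the layers connected. By monotone convergence, there is a finite horizon within which the two counts just used achieve, in expectation, at least half of these bounds. Replace $A$ and $W$ by $(1-\delta)A+\delta\Gamma$ and $(1-\delta)W+\delta\Gamma$, where $\Gamma$ is the matrix of a cycle through all agents with weights $1/2$. Assumption 1 is preserved, and the new opinion layer has degree at most $d$.

There are finitely many activation sequences up to the horizon. Along each of them, all discriminants in a copy are nonzero before that copy's stopping time. As long as the actions in the copy agree with the unperturbed ones, its opinions and discriminants differ from the unperturbed ones by amounts that tend to zero with $\delta$, whatever the other agents do. For small $\delta>0$, the counted switches and the counted times with a dissatisfied agent are therefore unchanged. Since $K=\Omega(d^3/\ln d)$, the theorem follows. ∎

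## Appendix F: Proof of Proposition 1

Put

$$
M=\lambda W(I-\mu W)^{-1}=\lambda\sum_{k\ge0}\mu^kW^{k+1}.
$$

This matrix is symmetric and stochastic, and $m_{ii}\ge\lambda\mu\sum_jw_{ij}^2\ge\lambda\mu/n$. Moreover, $\Delta(x,y^*(x))=g(x)+Mx$ is the gradient of

$$
\Psi(x)=\tfrac12x^\top(\varepsilon\kappa A+M)x+\varepsilon\kappa\theta\,\mathbf 1^\top x .
$$

We apply the usual energy argument for threshold networks [19]. Starting from any $x$, repeatedly flip the action of an agent who is dissatisfied at $(x,y^*(x))$. Each flip raises $\Psi$ by

$$
2|\Delta_i|+2(\varepsilon\kappa a_{ii}+m_{ii})\ge2\lambda\mu/n .
$$

The values of $\Psi$ lie in an interval of length $(1+3\kappa)n$. The procedure therefore stops after $O(n^2)$ flips, and $(x,y^*(x))$ is then an equilibrium. Computing $M$ and the final $y^*(x)$ takes $O(n^3)$ operations. Each flip takes $O(n)$ operations to update and scan the gradient. ∎
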